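\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Impossibility Theorem for\\ Bounded-Round Maximin Secure Random Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the ordinal assignment problem in the setting where the players generate the randomness themselves. Chan, Wen, Xie and Xue showed that, for $n \geq 4$ players, a mechanism with strong equal treatment and ordinal efficiency has no bounded-round protocol that is maximin secure against rushing fail-stop adversaries. Their proof is a reduction to Cleve's lower bound for coin flipping.

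We give a direct and self-contained proof, with efficient adversaries that corrupt at most $\lceil n/2 \rceil$ players. It keeps their preference profile, and replaces both the reduction and Cleve's theorem by a backward induction of a few lines. The induction step is that a team which already knows the outcome can abort exactly when a chosen honest player is about to win. Maximin security forces that player to win anyway, so the other team knew the outcome one round earlier.

\medskip
\noindent\textbf{Keywords:} random assignment, maximin security, fail-stop adversaries, backward induction
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns distributed protocols for the \emph{ordinal assignment problem}. Each of $n$ players ranks $n$ items, and a \emph{mechanism} turns the rankings into a random matching of players to items. Two properties of mechanisms are relevant here.

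\begin{compactitem}
\item \emph{Ordinal Efficiency.} No other random matching improves the item distribution of some player while giving every player a distribution that is at least as good.
\item \emph{Strong Equal Treatment.} Players whose rankings begin in the same way have equal chances for each item in the common initial segment.
\end{compactitem}

\noindent The probabilistic serial mechanism of Bogomolnaia and Moulin~\cite{BM01} has both properties.

\para{Maximin Security.}
If nobody is trusted to draw the matching, the players must draw it together by running a protocol. A \emph{fail-stop} adversary may try to influence the result by making some players fall silent. The protocol is \emph{maximin secure} if every honest player still gets an item distribution at least as good as the one it was promised. The main theorem of Chan, Wen, Xie and Xue~\cite{CWXX23} is that, for $n \geq 4$ players and a bounded number of rounds, maximin security is incompatible with the two properties taken together. Our purpose is to prove this theorem more simply.

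\subsection{Technical Challenges}

\para{The Existing Proof.}
The proof in~\cite[Section~4]{CWXX23}, which is the only one we are aware of, has four steps.
\begin{compactenum}
\item On a certain profile with four players, the two properties determine the distribution of the matching.
\item The assignment protocol is converted into a two-party coin-flipping protocol. This requires a consistent rule for reading a coin from matchings that arise only after an abort.
\item Maximin security is shown to make this coin unbiased under every attack.
\item This contradicts the theorem of Cleve~\cite{Cle86}.
\end{compactenum}
All reasoning about rounds and aborts lies inside Cleve's theorem. That theorem is a quantitative statement, proved by computing the biases caused by a family of adversaries and adding them up so that the terms telescope.

\para{Removing the Last Message.}
One would like to argue instead that the last message of a secure protocol is useless, because its sender already knows the outcome and could withhold it. For maximin security, this is false in general. In Blum's protocol~\cite{Blu81} for two players who want the same item, the last message reveals the winner, and a player who withholds it simply loses. The argument does work, however, when \emph{both} competitors for an item are honest and the abort comes from other players. Then the protocol cannot take the item away from the rightful winner, whichever of the two it is.

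\subsection{Our Contributions}

We prove the following theorem without relying on any earlier result. The model is that of~\cite{CWXX23}: the players have independent private randomness and a broadcast channel, and the adversary is rushing.

\begin{theorem}[Impossibility Result of~\cite{CWXX23}]
\label{th:main}
Let $n \geq 4$, and let $\Pi$ be a protocol with a bounded number of rounds that realizes a mechanism with strong equal treatment and ordinal efficiency. Then $\Pi$ is not maximin secure against fail-stop adversaries, even efficient ones that control at most $\lceil n/2 \rceil$ players.
\end{theorem}

This covers both Theorem~1.1 of~\cite{CWXX23} (all $n \geq 4$) and its Theorem~4.1 (four players, two of them corrupted). We keep Step~1, with a full proof, and replace Steps~2--4 by one induction (Lemma~\ref{lemma:induction}). The saving has two sources.

\begin{compactitem}
\item No coin-flipping protocol is built. An attack targets a single honest player, and we only ask whether that player gets its favorite item. The rest of the matching after an abort is irrelevant.
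\item No biases are computed or added. Maximin security is an exact requirement, so the induction can carry an almost sure equality from each round to the previous one.
\end{compactitem}

Cleve's theorem also gives information about approximate security, which is not part of Theorem~\ref{th:main}. For readers who want it, we restate his argument in our notation and obtain the following bound.

\begin{theorem}[Approximate Version]
\label{th:approx}
Let $n$ and $\Pi$ be as in Theorem~\ref{th:main}, and suppose that $\Pi$ has $T$ rounds. If $\Pi$ is $(1-\epsilon)$-maximin secure against efficient fail-stop adversaries that control at most $\lceil n/2 \rceil$ players, then $\epsilon \geq \frac{1}{4T+1}$.
\end{theorem}

\para{Paper Organization.}
Section~\ref{sec:prelim} recalls the definitions. The entire proof of Theorem~\ref{th:main} is in Section~\ref{sec:impossible}. Section~\ref{sec:approx} proves Theorem~\ref{th:approx}, and Section~\ref{sec:conclusion} concludes.

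\subsection{Other Related Work}

The ingredients of our proof have earlier sources. The profile and the dominance argument in Lemma~\ref{lemma:winners} are from~\cite[Example~4.2 and Lemma~4.3]{CWXX23}; we only pad the profile to $n$ players. Backup values, and the idea of aborting according to one's own backup value, are due to Cleve~\cite{Cle86}. Last-message arguments go back at least to the work of Even and Yacobi~\cite{EY80} on exchanging signatures. The closest one that we know is by Lo and Chau~\cite{LC98}, who rule out ideal quantum coin tossing by deleting rounds until two independent parties would have to agree on a random bit. Our contribution is to observe that such an induction runs directly on the assignment protocol, with the one-sided guarantee of maximin security as its step.

Agrawal and Prabhakaran~\cite{AP13} extended Cleve's bound to the fair sampling of correlated outputs. Maximin fairness for coin tossing was introduced by Chung et al.~\cite{CGLPS18}, and Wu, Asharov and Shi~\cite{WAS22} characterized when game-theoretically fair coin tossing is possible. Chan, Kuang and Xue~\cite{CKX24} studied maximin security in coalitional games.

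\section{Preliminaries}
\label{sec:prelim}

We follow the definitions of~\cite{CWXX23}. There are $n$ players and $n$ items. A \emph{profile} gives each player a total order on the items, and an \emph{assignment} is a bijection from players to items.

\para{Mechanism.}
A mechanism maps each profile to a distribution over assignments. The distribution induces a bistochastic matrix $P$, where $P(i,j)$ is the probability that player~$i$ receives item~$j$. We write $P_i$ for the row of player~$i$.

\para{Communication Model.}
The profile is public. Each player has a private random tape, and the tapes are independent. In each synchronous round, a player broadcasts a message computed from its tape and the messages of earlier rounds. The output assignment is a public deterministic function of the transcript. A protocol \emph{realizes} a mechanism if, on every profile, the output of the honest execution has the distribution that the mechanism prescribes. The number of rounds is \emph{bounded} if every execution ends within some fixed number $T$ of rounds. By adding empty rounds, we assume that there are exactly $T$.

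Players may use cryptography to compute their messages. Ideal commitments are also covered: against fail-stop adversaries, such a commitment is a placeholder message, and its opening is a later message by the same player.

\para{Adversarial Model.}
A fail-stop adversary sees the internal states, including the tapes, of the players it controls. These players follow the protocol, except that the adversary may silence them permanently. The adversary is \emph{rushing}: it reads the honest messages of a round before deciding whether its own players speak in that round. Our adversaries are \emph{efficient} in a strong sense, as their only extra computation is to simulate one execution of the protocol.

\subsection{Properties of Mechanisms}

\begin{definition}[Dominance]
For vectors $p,q$ indexed by the items, write $p \succeq_i q$ if, for every $\ell$, the sum of $p$ over the top $\ell$ items of player~$i$ is at least the corresponding sum of $q$. A matrix $Q$ \emph{dominates} a matrix $P$ if $Q_i \succeq_i P_i$ for all~$i$.
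\end{definition}

\begin{definition}[Ordinal Efficiency]
A mechanism is ordinally efficient if, on every profile, the only bistochastic matrix that dominates its matrix $P$ is $P$ itself.
\end{definition}

\begin{definition}[Strong Equal Treatment]
A mechanism has strong equal treatment if, whenever two players list the same top $\ell$ items in the same order, they receive each of these items with equal probability.
\end{definition}

\subsection{Security of Protocols}

\begin{definition}[Maximin Security]
A protocol is $(1-\epsilon)$-maximin secure against an adversary if $P'_i \succeq_i (1-\epsilon) P_i$ for every profile and every honest player~$i$. Here $P$ and $P'$ are the matrices induced by the honest execution and by the execution with the adversary, respectively. The protocol is \emph{maximin secure} if this holds with $\epsilon = 0$.
\end{definition}

We use only the case $\ell = 1$ of this condition. For $\epsilon = 0$, it says that an attack cannot lower the probability that an honest player receives its favorite item.

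\section{Impossibility of Maximin Security}
\label{sec:impossible}

Let $n$ and $\Pi$ be as in Theorem~\ref{th:main}. We run $\Pi$ on the following profile.

\begin{example}[The Profile of~\cite{CWXX23}, Padded]
\label{ex:profile}
Four players $a_1, a_2, b_1, b_2$ have their top two choices among four items $x,y,u,v$:
\[
\begin{array}{l|cccc}
 & a_1 & a_2 & b_1 & b_2 \\ \hline
\text{first choice} & x & x & y & y \\
\text{second choice} & u & v & v & u
\end{array}
\]
The other $n-4$ players have the other $n-4$ items as their first choices, one each. The rest of the profile is arbitrary.
\end{example}

\begin{lemma}[Winners Come in Pairs]
\label{lemma:winners}
In the honest execution, there is a uniformly distributed $Z \in \{1,2\}$ such that, almost surely, $a_Z$ receives $x$ and $b_Z$ receives $y$.
\end{lemma}

\begin{proof}
Let $P$ be the matrix of the mechanism. Let $Q$ be the bistochastic matrix that gives each of $a_1,a_2,b_1,b_2$ its top two items with probability $\frac12$ each, and gives every other player its first choice. By strong equal treatment, $P$ gives each of $a_1,a_2,b_1,b_2$ its first choice with probability at most~$\frac12$. Hence $Q$ dominates $P$, and ordinal efficiency gives $P = Q$.

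So $x$ goes to $a_Z$ for a uniform $Z \in \{1,2\}$, and almost surely everyone receives one of its top two items. If $a_1$ receives $x$, then $a_2$ receives $v$, so $b_1$ receives $y$. If $a_2$ receives $x$, then $a_1$ receives $u$, so $b_2$ receives~$y$.
\end{proof}

\subsection{Backward Induction on the Rounds}
\label{sec:induction}

Split the players into two teams $A \supseteq \{a_1,a_2\}$ and $B \supseteq \{b_1,b_2\}$, each of size at most $\lceil n/2 \rceil$. A team \emph{stops after round~$t$} if its members follow the protocol for $t$ rounds and are silent afterwards, while the other team is honest throughout. All executions below use the same random tapes as the honest execution that defines~$Z$.

\para{Backup Values.}
For $0 \leq t \leq T$, define $X_t, Y_t \in \{1,2\}$ as follows.
\begin{compactitem}
\item $X_t = 1$ if $a_1$ receives $x$ when $B$ stops after round $t$, and $X_t = 2$ otherwise.
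\item $Y_t = 1$ if $b_1$ receives $y$ when $A$ stops after round $t$, and $Y_t = 2$ otherwise.
\end{compactitem}
Team $B$ can compute $Y_t$ from its own tapes and the messages of $A$ in rounds $1, \ldots, t$, by simulating its own members to the end with $A$ silent. Since the adversary is rushing, a corrupted $B$ can do this \emph{before it speaks in round~$t$}. The same holds for $A$ and $X_t$. In particular, $X_0$ depends only on the tapes of $A$ and $Y_0$ only on those of $B$, so $X_0$ and $Y_0$ are independent.

\begin{lemma}[Stopping Never Changes the Winner]
\label{lemma:induction}
Suppose that $\Pi$ is maximin secure against efficient fail-stop adversaries that control one team. Then $X_t = Y_t = Z$ almost surely, for all $0 \leq t \leq T$.
\end{lemma}

\begin{proof}
Stopping after round $T$ is honest behavior, so the case $t = T$ is Lemma~\ref{lemma:winners}. Assume the claim for some $t \geq 1$. Fix $k \in \{1,2\}$, and let $B$ attack the honest player $a_k$ as follows.
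\begin{quote}
Before speaking in round $t$, compute $Y_t$. If $Y_t = k$, fall silent at once. Otherwise, follow the protocol to the end.
\end{quote}
Almost surely $Y_t = Z$. So if $Z \neq k$, the execution is the honest one, and $a_k$ does not receive $x$. If $Z = k$, then $B$ stops after round $t-1$, and $a_k$ receives $x$ only if $X_{t-1} = k$. Maximin security for $a_k$ therefore gives
\[
\Pr[Z = k \text{ and } X_{t-1} = k] \;\geq\; \Pr[Z = k].
\]
As this holds for both values of $k$, we have $X_{t-1} = Z$ almost surely. Exchanging the teams gives $Y_{t-1} = Z$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $\Pi$ were maximin secure against the stated adversaries, Lemma~\ref{lemma:induction} would give $X_0 = Y_0 = Z$ almost surely. Since $X_0$ and $Y_0$ are independent, $Z$ would be almost surely constant. But $Z$ is uniform on $\{1,2\}$.
\end{proof}

\begin{remark}[Coins Drawn Round by Round]
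Theorem~\ref{th:main} does not need the adversary to see the future coins of its players. Team $B$ may simulate the rounds after $t$ with fresh coins. Since $X_t$ does not depend on the coins that are replaced, the simulated value still equals $X_t = Z$ almost surely, and the proof is unchanged.
\end{remark}

\section{Approximate Maximin Security}
\label{sec:approx}

This section is not needed for Theorem~\ref{th:main}. It is the telescoping argument of Cleve~\cite{Cle86}, written for the backup values of Section~\ref{sec:induction}.

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Let $1 \leq t \leq T$, and let $G \in \{1,2\}$ be a value that $B$ can efficiently compute before it speaks in round $t$. For $k \in \{1,2\}$, let $B$ stop after round $t-1$ if $G = k$, and after round $t$ otherwise. The guarantee for $a_k$ gives
\[
\tfrac{1-\epsilon}{2} \;\leq\; \Pr[G = k,\ X_{t-1} = k] + \Pr[G \neq k,\ X_t = k].
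\]
Summing over $k$ and rearranging, we get
\[
\Pr[X_{t-1} \neq G] \;\leq\; \Pr[X_t \neq G] + \epsilon.
\]
Apply this first with the teams exchanged and $G = X_{t-1}$, and then as stated with $G = Y_t$:
\[
\Pr[X_{t-1} \neq Y_{t-1}] \;\leq\; \Pr[X_{t-1} \neq Y_t] + \epsilon \;\leq\; \Pr[X_t \neq Y_t] + 2\epsilon.
\]
Since $X_T = Y_T$ almost surely, it follows that $\Pr[X_0 \neq Y_0] \leq 2T\epsilon$.

On the other hand, security against a team $B$ that never speaks gives $\Pr[X_0 = k] \geq \frac{1-\epsilon}{2}$ for both values of~$k$. By independence, $\Pr[X_0 \neq Y_0] \geq \frac{1-\epsilon}{2}$. Hence $1 - \epsilon \leq 4T\epsilon$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have proved the impossibility theorem of~\cite{CWXX23} directly from the definitions. On their profile, strong equal treatment and ordinal efficiency tie the winner in one team to the winner in the other. In a maximin secure protocol with a bounded number of rounds, each team would have to know its winner before any message is sent, which independent tapes do not allow.

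The induction starts from a last round, so it does not apply to protocols that terminate only almost surely. We also do not address whether the order $1/T$ in Theorem~\ref{th:approx} can be attained for the probabilistic serial mechanism, as it can for two-party coin flipping assuming oblivious transfer~\cite{MNS09}.

\end{document}
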